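# Dimension-free similarity to almost normal operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every contraction in a unital $C^*$-algebra is similar to an element whose self-commutator has norm at most $\varepsilon^2$, by a similarity of condition number at most $\exp(2/\varepsilon^2)$. The order of the exponent is optimal. If a complex matrix may first be perturbed by $\delta$, the optimal dimension-free bound becomes $1/(\delta\varepsilon)$, up to logarithmic factors, for $\delta\le\varepsilon\le c/\log(e/\delta)$. The main tools are a maximum principle derived from resolvent positivity and a variational principle for the logarithm of the determinant.

## 1 Introduction

A classical way to make a matrix $T$ less sensitive is to replace it by a similar matrix $S=VTV^{-1}$ that is closer to normal. This idea underlies norm-reducing eigenvalue algorithms [10] and the theory of optimal realizations of linear systems [12]. In terms of $X=V^*V$, the matrix $S$ is normal if and only if

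$$\mathcal R_T(X):=T^*XT-XTX^{-1}T^*X=0. \tag{1}$$

Damm and Hinrichsen [6, Section 5.3] showed that operators of this type are concave and have resolvent positive derivatives. They used this to solve the $L^2$-sensitivity equation, which contains two additional definite terms.

Without those terms there may be no solution. For matrices, approximate solutions are easily obtained by scaling a triangular form, but the resulting bound on $\operatorname{cond}V=\|V\|\|V^{-1}\|$ is exponential in the dimension. In a general $C^*$-algebra there is no triangular form to scale. For Hilbert space operators, Rota's theorem [18] brings the norm close to the spectral radius, and closures of similarity orbits are described in [1]. These results do not relate the self-commutator of $S$ to $\operatorname{cond}V$.

We prove that for every element $T$ of norm at most one in a unital $C^*$-algebra, one can achieve $\|S^*S-SS^*\|\le\varepsilon^2$ with $\operatorname{cond}V\le e^{2/\varepsilon^2}$. Jordan blocks show that the exponent is optimal up to a factor of four. The similarity does not increase the norm of any element commuting with $T$.

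We then ask what is gained, for complex matrices, by first perturbing $T$ by at most $\delta$. For $\varepsilon=0$ this is the approximate diagonalization problem of Davies [8]. Banks, Kulkarni, Mukherjee and Srivastava [3] obtained the bound $4n^{3/2}(1+1/\delta)$ in dimension $n$, and the algorithmic versions [2], [5] also depend polynomially on $n$. The question of bounds independent of $n$ goes back to Davidson, Herrero and Salinas [7]; see [3, Section 5] and [16]. Our concern is the order of such bounds.

For $\delta\le\varepsilon\le c/\log(e/\delta)$, with an absolute constant $c$, we show that the order is $1/(\delta\varepsilon)$, up to powers of $\log(e/\delta)$. In the same sense, $\delta^{-2}$ is the order of the least degree of a minimal polynomial that can always be reached within distance $\delta$. For $\varepsilon<\delta$ our bounds on $\operatorname{cond}V$ do not match. In particular, for $\varepsilon=0$ we only locate the exponent of $1/\delta$ between $2$ and $3$.

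Section 2 contains the maximum principle and the published results that we use. In Section 3 we prove the similarity theorem for $C^*$-algebras. Section 4 constructs regularizing perturbations of matrices, and Section 5 gives the upper and lower bounds for the perturbed problem. Section 6 contains applications to functional calculus, minimal polynomials and Newton's method. Two technical lemmas are proved in an Appendix.

## 2 Resolvent positivity and a maximum principle

Let $\mathfrak A$ be a unital $C^*$-algebra, with its Hermitian part ordered by the cone of positive elements. We write $[A,B]=AB-BA$ and $|A|^2=A^*A$. A *contraction* is an element of norm at most one. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and trace norms, and $\sigma_1\ge\sigma_2\ge\dots$ are the singular values.

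**Definition 2.1** *An element $S\in\mathfrak A$ is called $\varepsilon$-normal if $\|[S^*,S]\|\le\varepsilon^2$.*

For $X=V^*V$ and $S=VTV^{-1}$ we have

$$\mathcal R_T(X)=V^*[S^*,S]V. \tag{2}$$

Thus $S$ is $\varepsilon$-normal if and only if $-\varepsilon^2X\le\mathcal R_T(X)\le\varepsilon^2X$.

The derivative of $\mathcal R_S$ at $I$ is $Y\mapsto S^*YS+SYS^*-SS^*Y-YSS^*$. Up to a factor two and a Lyapunov operator, it coincides with

$$\mathcal L_S(Y):=-[S^*,[S,Y]]-[S,[S^*,Y]]=2S^*YS+2SYS^*-GY-YG,$$

where $G=S^*S+SS^*$. This is the sum of a positive operator and a Lyapunov operator, and hence resolvent positive. It preserves adjoints and annihilates $I$. The Leibniz rule for commutators gives Lindblad's identity (compare [15])

$$\mathcal L_S(Y^*Y)=\mathcal L_S(Y)^*Y+Y^*\mathcal L_S(Y)+2\,|[S,Y]|^2+2\,|[S^*,Y]|^2. \tag{3}$$

**Lemma 2.2** *Let $S:[t_0,t_1]\to\mathfrak A$ be continuous, and let $F:[t_0,t_1]\to\mathfrak A$ be continuously differentiable with Hermitian values. If $\dot F\le\mathcal L_S(F)$ and $F(t_0)\le\gamma I$, then $F(t)\le\gamma I$ for all $t$.*

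**Proof:** The function $Y=\gamma I-F$ satisfies $Y(t_0)\ge0$ and $\dot Y=\mathcal L_S(Y)+P$ with a continuous $P\ge0$. Let $U$ solve $\dot U=-GU$, $U(t_0)=I$. Then $U$ is invertible, and $Z=U^{-1}YU^{-*}$ satisfies

$$\dot Z=U^{-1}\big(2S^*UZU^*S+2SUZU^*S^*+P\big)U^{-*}.$$

The right side is positive whenever $Z\geq 0$. Hence all Picard iterates of this linear equation, starting from the constant $Z(t_0)$, are positive. So is their limit. $\square$

We will use the following two published results. The first is a quantitative form of Lin's theorem [14].

**Theorem 2.3** (Kachkovskiy and Safarov [13, Thm. 1.1]) *Let $\mathfrak A$ have real rank zero, let $\varepsilon>0$, and let $S\in\mathfrak A$ be $\varepsilon$-normal. Suppose that for all $z\in\mathbb C$ the element $S-zI$ lies in the closure of the identity component of the group of invertible elements. Then $\|S-N\|\lesssim\varepsilon$ for some normal $N\in\mathfrak A$ with finite spectrum.*

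The hypotheses on $\mathfrak A$ and on $S-zI$ always hold for $\mathfrak A=\mathbb C^{n\times n}$.

**Theorem 2.4** (Paulsen [17]) *Let $\pi$ be a completely bounded unital homomorphism from a unital subalgebra of a $C^*$-algebra into $\mathbb C^{n\times n}$. Then $V\pi(\cdot)V^{-1}$ is completely contractive for some $V$ with $\operatorname{cond}V=\|\pi\|_{cb}$.*

## 3 Similarity to almost normal elements

For $T\in\mathfrak A$ we consider the initial value problem

$$\dot V=[S^*,S]\,V,\qquad S=VTV^{-1},\qquad V(0)=I. \tag{4}$$

By (2), $X=V^*V$ then satisfies the Riccati differential equation $\dot X=2\mathcal R_T(X)$.

For matrices, (4) is the familiar gradient flow of the Frobenius norm on a similarity orbit; compare [12] and, for its monotonicity properties, [11]. It is an algebraic analogue of Donaldson's heat flow [9]. The point of the next proof is that $S$ and its self-commutator satisfy the *same* linear equation. This allows a Bernstein-type estimate in the operator norm, for which no trace is needed.

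**Theorem 3.1** *Let $T$ be a contraction in a unital $C^*$-algebra $\mathfrak A$. Then (4) has a solution for all $t\ge0$, which lies in the unital $C^*$-algebra generated by $T$ and has the following properties:*

(i) *$\|[S(t)^*,S(t)]\|\le(2t)^{-1/2}$ and $\|V(t)^{\pm1}\|\le e^{\sqrt{2t}}$ for all $t>0$.*

(ii) *If $B\in\mathfrak A$ commutes with $T$, then $\|V(t)BV(t)^{-1}\|$ is nonincreasing in $t$. The same holds for square matrices with such entries, conjugated entrywise.*

*In particular, for every $\varepsilon>0$ there is a $V$ with $\operatorname{cond}V\le e^{2/\varepsilon^2}$ such that $VTV^{-1}$ is an $\varepsilon$-normal contraction.*

**Proof:** The right side of (4) is bounded and Lipschitz on every set where $V$ and $V^{-1}$ are bounded. Hence there is a maximal solution in the $C^*$-algebra generated by $T$ and $I$. Put $D=[S^*,S]$.

If $B$ commutes with $T$, then $B_t=VBV^{-1}$ commutes with $S$. The Jacobi identity therefore gives

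$$\dot B_t=[D,B_t]=-[S,[S^*,B_t]]=\mathcal L_S(B_t).$$

In particular $\dot S=[D,S]=\mathcal L_S(S)$. Moreover,

$$\dot D=[[S^*,D],S]+[S^*,[D,S]]=\mathcal L_S(D).$$

By (3), every solution of $\dot Y=\mathcal L_S(Y)$ satisfies

$$\Big(\frac d{dt}-\mathcal L_S\Big)(Y^*Y)=-2\,|[S,Y]|^2-2\,|[S^*,Y]|^2\le0. \tag{5}$$

Taking $Y=B_t$ and applying Lemma 2.2, we obtain the first assertion of (ii). The second follows by passing to $I_k\otimes T$, for which the solution of (4) is $I_k\otimes V$.

For $Y=S$ the right side of (5) equals $-2D^2$. Using (5) also for $Y=D$, we find

$$\Big(\frac d{dt}-\mathcal L_S\Big)\big(S^*S+2tD^2\big)\le-2D^2+2D^2=0.$$

Lemma 2.2 yields $S^*S+2tD^2\le I$, whence $\|D\|\le(2t)^{-1/2}$. By Gronwall's inequality,

$$\|V(t)^{\pm1}\|\le\exp\int_0^t\|D(s)\|\,ds\le e^{\sqrt{2t}}.$$

This proves (i) and shows that the solution is global. For the last assertion take $\sqrt{2t}=\varepsilon^{-2}$. $\square$

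Our lower bounds rest on the following lemma.

**Lemma 3.2** *Let $B\in\mathbb C^{n\times n}$ be $\varepsilon$-normal. If $y=B^kx\ne0$ and $\|By\|\le\sigma\|y\|$, then*

$$\|y\|^2\le\|x\|^2\prod_{j=1}^k(\sigma^2+j\varepsilon^2).$$

**Proof:** Put $a_j=\|B^jx\|^2$. For $1\le j\le k$ we have

$$a_j^2=|\langle B^{j-1}x,B^*B^jx\rangle|^2\le a_{j-1}(a_{j+1}+\varepsilon^2a_j).$$

Hence the ratios $r_j=a_{j+1}/a_j$ satisfy $r_{j-1}\le r_j+\varepsilon^2$. Since $r_k\le\sigma^2$, we get $r_{k-j}\le\sigma^2+j\varepsilon^2$. Multiplying these inequalities gives the assertion. $\square$

**Proposition 3.3** *Let $0<\varepsilon\le1$ and $k=\lfloor\varepsilon^{-2}\rfloor$, and let $T$ be the nilpotent Jordan block of size $k+1$. If $S=VTV^{-1}$ is $\varepsilon$-normal, then $\operatorname{cond}V\ge e^{-1}\sqrt\varepsilon\,e^{1/(2\varepsilon^2)}$.*

**Proof:** Since $S^{k+1}=0$, Lemma 3.2 with $\sigma=0$ gives

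$$\|S^k\|^2\le k!\,\varepsilon^{2k}\le k!/k^k\le\sqrt k\,e^{1-k}\le\varepsilon^{-1}e^{2-1/\varepsilon^2}.$$

On the other hand $1=\|T^k\|\le\|S^k\|\operatorname{cond}V$. $\square$

## 4 Regularizing perturbations

In this and the next section we work with complex matrices. For $0<h\le1$ let

$$\Lambda=\{\lambda\in h(\mathbb Z+i\mathbb Z):|\operatorname{Re}\lambda|,|\operatorname{Im}\lambda|\le3\}.$$

Let $\Sigma_\lambda$ be the positively oriented boundary of the axis-parallel square with centre $\lambda$ and side $h$. These squares cover the disc $|z|\le2$. The grid $\Sigma=\bigcup_\lambda\Sigma_\lambda$ has length comparable to $1/h$. We denote by $\nu$ the arc length on $\Sigma$, normalized to total mass one.

The next proposition provides a single perturbation that bounds all transfer functions with the perturbed state matrix at once.

**Proposition 4.1** *For every $T\in\mathbb C^{n\times n}$ and $\delta>0$ there is an $A$ with $\|A-T\|\le\delta$ and the following property. If $B\in\mathbb C^{n\times k}$ and $C\in\mathbb C^{k\times n}$ satisfy $\|B\|_F,\|C\|_F\le1$, then $g(z)=C(zI-A)^{-1}B$ satisfies*

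$$\nu\{z:\ j\,\sigma_j(g(z))>s\}\le\Big(\frac{e^4}{\delta s}\Big)^2\qquad(1\le j\le k,\ s>0). \tag{6}$$

**Proof:** Put $\tau=\delta^2/e^4$ and

$$\Phi(A)=\int\log|\det(zI-A)|\,d\nu(z).$$

The logarithmic potential of $\nu$ is continuous, so $\Phi$ is continuous. It grows at most logarithmically. Hence $\Phi(T+E)-\|E\|_F^2/\tau$ attains its maximum at some $E$. With $A=T+E$ we have, for all $W$,

$$\Phi(A+W)-\Phi(A)\le\big(2\operatorname{Re}\operatorname{trace}(E^*W)+\|W\|_F^2\big)/\tau. \tag{7}$$

We first prove (6). Let $W=rBGC$, where $r>0$ and $G$ is a $k\times k$ matrix of independent standard complex Gaussians. Taking expectations in (7) gives

$$\int\mathbb E\log|\det(I-rGg(z))|\,d\nu(z)\le r^2/\tau. \tag{8}$$

The integrals may be interchanged because $\log|\det(zI-A-W)|$ has an integrable upper bound.

To estimate the integrand for fixed $z$, we may assume by unitary invariance that $g(z)=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. The logarithm of the modulus of a polynomial is subharmonic in each variable. Therefore the expectation does not increase when entries of $G$ are replaced by zero. In particular the integrand in (8) is nonnegative.

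Now keep only the leading $j\times j$ blocks $G_j$ and $g_j$. Since $e^{i\theta}G_j$ has the same distribution as $G_j$, subharmonicity also gives

$$\mathbb E\log|\det(I-rG_jg_j)|=\mathbb E\int_0^{2\pi}\log|\det(e^{i\theta}I-rG_jg_j)|\frac{d\theta}{2\pi}\ge\mathbb E\log|\det(rG_jg_j)|.$$

The variable $|\det G_j|^2$ is a product of independent Gamma variables with shape parameters $l=1,\dots,j$. The logarithm of the $l$-th factor has mean at least $\log l-1$. Thus $\mathbb E\log|\det G_j|\ge\frac j2\log j-j$, and the integrand in (8) is at least $j\log(r\sqrt j\,\sigma_j/e)$. For $r=e^2\sqrt j/s$ this exceeds $j$ on the set in (6). Hence that set has measure at most $e^4/(\tau s^2)$, which is (6).

Integrating (6) with respect to $s$, we obtain for every measurable $\Sigma'\subset\Sigma$

$$\int_{\Sigma'}\sigma_j(g)\,d\nu\le\frac{2e^4}{j\delta}\,\nu(\Sigma')^{1/2}. \tag{9}$$

It remains to bound $E$. Choose unit vectors with $v^*E^*u=\|E\|$, and let $g(z)=v^*(zI-A)^{-1}u$. For $W=re^{i\theta}uv^*$, inequality (7) reads

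$$\int\log|1-re^{i\theta}g|\,d\nu\le(2r\|E\|\cos\theta+r^2)/\tau.$$

We integrate this against $(1-\cos\theta)\,d\theta/2\pi$. For $w\in\mathbb C$, the Fourier series of $\log|1-e^{i\theta}w|$ shows that its mean is nonnegative and that its mean against $\cos\theta$ has modulus at most $|w|/2$. Consequently

$$-\frac r2\int|g|\,d\nu\le(r^2-r\|E\|)/\tau.$$

Dividing by $r$, letting $r\to0$ and using (9), we get $\|E\|\le\tau e^4/\delta=\delta$. $\square$

Summing (9) over $j$ would cost a factor that depends on the dimension. The following lemma, proved in the Appendix, avoids this.

**Lemma 4.2** *In the situation of Proposition 4.1, let $\delta\le1$ and suppose that $\|(zI-A)^{-1}\|\le M$ on $\Sigma$, where $M\ge1$. Then $\int\|g\|_1\,d\nu\lesssim\delta^{-1}\log^2(eM)$.*

**Proposition 4.3** *Let $T\in\mathbb C^{n\times n}$ be a contraction, let $\delta,h\in(0,1]$, and let $A$ be given by Proposition 4.1. Then $A$ has no eigenvalue on $\Sigma$, and its Riesz projections $P_\lambda$ for the contours $\Sigma_\lambda$ have the following properties:*

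(i) *$\|(A-\lambda I)^kP_\lambda\|\le\beta h^k$ for all $k\ge0$ and $\lambda\in\Lambda$, where $1\le\beta\lesssim1/\delta$.*

(ii) *There is a $V$ such that the $VP_\lambda V^{-1}$ are orthogonal projections and*

$$\Big\|V\Big(A-\sum_\lambda\lambda P_\lambda\Big)V^{-1}\Big\|\le h,\qquad\operatorname{cond}V\lesssim\frac1{\delta h}\log^2\frac e{\delta h}.$$

**Proof:** By (9), all entries of $R(z)=(zI-A)^{-1}$ are integrable on $\Sigma$, so $R$ has no pole there. Since $\|A\|\le2$, the $P_\lambda$ sum to $I$.

We have $\nu(\Sigma_\lambda)\lesssim h^2$. Hence (9) gives $\int_{\Sigma_\lambda}|v^*R(z)u|\,|dz|\lesssim1/\delta$ for all unit vectors $u,v$. Cauchy's formula now yields (i).

Next let $M=\max\{1,\max_\Sigma\|R\|\}$. If $M>1$, choose $z_0\in\Sigma$ and unit vectors with $|v^*R(z_0)u|=M$. By the Neumann series, $|v^*R(z)u|\ge M/2$ for $|z-z_0|\le1/(3M)$. This disc has $\nu$-measure $\gtrsim h/M$. Therefore (6) gives $M\lesssim1/(\delta^2h)$.

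For a family $f=(f_\lambda)$ of functions in the disc algebra, put

$$\pi(f)=\sum_\lambda\frac1{2\pi i}\int_{\Sigma_\lambda}f_\lambda\Big(\frac{z-\lambda}h\Big)R(z)\,dz.$$

This is a unital homomorphism on a direct sum of disc algebras. Let $x=(x_p)$ and $y=(y_q)$ be unit vectors in $(\mathbb C^n)^k$. Let $B$ have the columns $x_p$ and $C$ the rows $y_q^*$. For $F\in\mathbb C^{k\times k}$ we then have

$$|y^*(F\otimes R(z))x|=|\operatorname{trace}(F^\top CR(z)B)|\le\|F\|\,\|CR(z)B\|_1.$$

Lemma 4.2 therefore gives $\|\pi\|_{cb}\lesssim(\delta h)^{-1}\log^2(eM)$.

Take $V$ from Theorem 2.4. The $VP_\lambda V^{-1}$ are contractive idempotents and hence orthogonal projections. The choice $f_\lambda(\zeta)=\zeta$ for all $\lambda$ gives the remaining inequality. $\square$

The remainder in (ii) is small in the new coordinates but may be large in the original ones. The next lemma removes such a remainder, up to similarity, by a perturbation that avoids a prescribed subspace. The subspace must be nearly orthogonal to each single block. The proof is in the Appendix.

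**Lemma 4.4** *There is an absolute constant $c_0>0$ with the following property. Let $E_\lambda$, $\lambda\in\Lambda$, be orthogonal projections with sum $I$, and let $N=\sum\lambda E_\lambda$. Let $\Pi$ be an orthogonal projection with*

$$\|(I-\Pi)E_\lambda\|^2\le c_0/\log(e/h)\qquad\text{for all }\lambda.$$

*Let $H>0$ commute with $\Pi$ and all $E_\lambda$, and put $\|Z\|_+=\max\{\|Z\|,\|H^{1/2}ZH^{-1/2}\|\}$. If $\|Q\|_+\le4h$, then there are $Y,Z$ with $\|Y\|_+\le1/40$ and $\|Z\|_+\le20h$ such that*

$$N+Q-\Pi Z\Pi=(I+Y)N(I+Y)^{-1}.$$

## 5 The trade-off between perturbation and conditioning

**Definition 5.1** *For $\delta,\varepsilon\ge0$, let $K(\delta,\varepsilon)$ be the supremum, over all $n$ and all contractions $T\in\mathbb C^{n\times n}$, of*

$$\inf\{\operatorname{cond}V:\ VAV^{-1}\text{ is }\varepsilon\text{-normal for some }A\text{ with }\|A-T\|\le\delta\}.$$

By Section 3, $\log K(0,\varepsilon)$ is of order $\varepsilon^{-2}$ as $\varepsilon\to0$. For positive $\delta$ the behaviour is quite different.

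**Theorem 5.2** *There is an absolute constant $c>0$ such that the following holds for $0<\delta\le1$, $0\le\varepsilon\le1$ and $L=\log(e/\delta)$.*

(i) *If $\varepsilon\ge\delta^2$, then $K(\delta,\varepsilon)\lesssim L^2/(\delta\varepsilon)$.*

(ii) *$K(\delta,\varepsilon)\le K(\delta,0)\lesssim L^4/\delta^3$.*

(iii) *If $\max\{\delta,\varepsilon\}\le c/L$, then $K(\delta,\varepsilon)\gtrsim 1/\big(L\,\delta\max\{\delta,\varepsilon\}\big)$.*

**Proof:** For a contraction $T$ and a mesh size $h$, take $A$, $P_\lambda$ and $V$ from Proposition 4.3. Put

$$E_\lambda=VP_\lambda V^{-1},\qquad N=\sum\lambda E_\lambda,\qquad Q=VAV^{-1}-N.$$

Then $Q$ commutes with all $E_\lambda$, and $\|Q\|\le h$.

(i) The self-commutator of $N+Q$ is $[Q^*,Q]$, which has norm at most $h^2$. It suffices to take $h=\varepsilon$.

(ii) Let $\Omega=(VV^*)^{-1}$, so that $\|V^{-1}ZV\|=\|\Omega^{1/2}Z\Omega^{-1/2}\|$ for all $Z$. Write $\mathcal D(Z)=\sum E_\lambda ZE_\lambda$, and consider the block diagonal matrix

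$$X=\sum_{k\ge0}(2h)^{-2k}Q^{*k}\mathcal D(\Omega)Q^k.$$

It satisfies $\mathcal D(\Omega)\le X$ and $Q^*XQ\le4h^2X$. By Proposition 4.3 (i) we have $E_\lambda XE_\lambda\le\frac43\beta^2\Omega$, that is, $\|X^{1/2}E_\lambda\Omega^{-1/2}\|^2\le\frac43\beta^2$. Passing to the adjoint gives

$$\mathcal D(\Omega^{-1})\le\tfrac43\beta^2X^{-1}.$$

For $j\in\mathbb Z$ let $F_j$ be the spectral projection of $X$ for $[4^j,4^{j+1})$. The $F_j$ commute with the $E_\lambda$. Since $\operatorname{cond}X\le\frac43(\operatorname{cond}V)^2$, the number $m$ of nonzero $F_j$ satisfies $m\lesssim\log(e/(\delta h))$. Put

$$H=\sum_j4^jF_j,\qquad W=\sum_jF_j\big(4^{-j}\Omega+4^j\beta^{-2}\Omega^{-1}\big)F_j.$$

Then $H\le X\le4H$, so that $\|Q\|_+\le4h$. Moreover, $W$ is positive and commutes with $H$, and the bounds on $\mathcal D(\Omega^{\pm1})$ give $\mathcal D(W)\le6I$. Every $Z\geq 0$ satisfies $Z\le m\sum F_jZF_j$. Hence

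$$\Omega\le mHW,\qquad\Omega^{-1}\le m\beta^2H^{-1}W. \tag{10}$$

Let $\Pi$ be the spectral projection of $W$ for $[0,w]$, where $w=6\log(e/h)/c_0$. It commutes with $H$. Since $I-\Pi\le W/w$, we have $\|(I-\Pi)E_\lambda\|^2\le6/w$. Thus Lemma 4.4 applies and provides $Y$ and $Z$. By (10),

$$\|V^{-1}\Pi Z\Pi V\|\le\|\Omega^{1/2}\Pi H^{-1/2}\|\,\|Z\|_+\,\|H^{1/2}\Pi\Omega^{-1/2}\|\le20\,h\,m\,w\,\beta\lesssim\frac h\delta\log^2\frac e{\delta h}.$$

The left side is therefore at most $\delta$ if $h$ is a sufficiently small absolute multiple of $\delta^2/L^2$. Then $A'=A-V^{-1}\Pi Z\Pi V$ lies within $2\delta$ of $T$. The matrix $V'=(I+Y)^{-1}V$ satisfies $V'A'V'^{-1}=N$ and

$$\operatorname{cond}V'\le2\operatorname{cond}V\lesssim L^4/\delta^3.$$

Replacing $\delta$ by $\delta/2$ proves (ii).

(iii) We connect a diagonal system with alternating residues in series with two amplifiers. The residues cancel in the resolvent but add up in a suitable function of the matrix.

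*The matrix.* Let $p\ge1$ and $m$ be integers, to be chosen below, with

$$4^m\ge64\,p^2\log(ep). \tag{11}$$

Put $h=1/(16p)$ and $\lambda_{jk}=h(j+ik)$ for $1\le j,k\le2p$. Let $D=\operatorname{diag}(\lambda_{jk})$, and let $u,v$ be the unit vectors with entries $u_{jk}=1/(2p)$ and $v_{jk}=(-1)^{j+k}/(2p)$. Define $J\in\mathbb C^{m\times m}$ by $Je_l=e_{l+1}$ for $l<m$ and $Je_m=2^{-m}e_1$. Set

$$T_0=\begin{bmatrix}J&e_1v^*&0\\0&D&ue_m^*\\0&0&J\end{bmatrix}.$$

Then $T_0/2$ is a contraction. In what follows we write $R_B(z)=(zI-B)^{-1}$.

*The resolvent.* Let $\mathcal Z$ be the set of all $z$ with $|z|\le1/4$ and $|z-\lambda_{jk}|\ge h/6$ for all $j,k$. From $J^m=2^{-m}I$ we get

$$R_J(z)=a(z)\sum_{l=0}^{m-1}z^{m-1-l}J^l,\qquad a(z)=\frac1{z^m-2^{-m}}=e_m^*R_J(z)e_1.$$

Since $m\ge3$, we have $|a(z)+2^m|\le2^m/7$ and $\|R_J(z)\|\le2^{m+1}$ for $|z|\le1/4$.

On $\mathcal Z$ we have $\|R_D\|\lesssim p$ and $\|R_Du\|^2=\|v^*R_D\|^2\lesssim\log(ep)$. Furthermore,

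$$v^*R_D(z)u=\frac4p\sum_{j,k}\frac{(-1)^{j+k}}{z/h-j-ik}.$$

Group the indices into $2\times2$ blocks. Each block contributes a mixed second difference of the function $1/\zeta$. This has modulus $\lesssim(1+d)^{-3}$, where $d$ is the distance from $z/h$ to the block. Hence $|v^*R_Du|\lesssim1/p$ on $\mathcal Z$.

The off-diagonal blocks of $R_{T_0}$ are $R_Je_1v^*R_D$, $R_Due_m^*R_J$ and $R_Je_1(v^*R_Du)e_m^*R_J$. Together with (11) this gives

$$\|R_{T_0}(z)\|\le M:=C_14^m/p\qquad(z\in\mathcal Z)$$

with an absolute constant $C_1\ge1$.

We now choose $p=\lfloor c/(L\max\{\delta,\varepsilon\})\rfloor\ge1$, and let $m$ be the largest integer with $4^m\le p/(4C_1^2\delta)$. For $c\le1$ we have $\log(ep)\le L$ and $p\log(ep)\le c/\delta$. Thus (11) holds if $c$ is small enough.

*A large function of every nearby matrix.* Let $\gamma$ be the cycle formed by the circles $|z-\lambda_{jk}|=h/3$, oriented according to the signs $(-1)^{j+k}$. Its length is $\pi p/6$. For a matrix $B$ without eigenvalues on $\gamma$, put

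$$f(B)=\frac1{2\pi i}\int_\gamma R_B(z)\,dz.$$

One entry of $R_{T_0}$ equals $a^2\,v^*R_Du$. The corresponding entry of $f(T_0)$ is the mean of the numbers $a(\lambda_{jk})^2$, so $\|f(T_0)\|\ge4^m/2$.

Let $\|A-T_0\|\le2\delta$. Since $2\delta M\le1/(2C_1)$, the Neumann series gives $\|R_A\|\le2M$ and $\|R_A-R_{T_0}\|\le M/C_1$ on $\mathcal Z$. Hence $\|f(A)-f(T_0)\|\le4^m/12$, and

$$\|f(A)\|\ge4^m/4\gtrsim p/\delta. \tag{12}$$

*The same function of an almost normal matrix.* Suppose that $S=VAV^{-1}$ is $2\varepsilon$-normal, and put $\kappa=\operatorname{cond}V$. We may assume $\kappa\le\delta^{-2}$, since otherwise the asserted bound holds.

For $z$ on $\gamma$, the disc of radius $h/6$ about $z$ lies in $\mathcal Z$. Cauchy's estimates give $\|R_S(z)^l\|\le2\kappa M(6/h)^l$ for all $l\ge1$. Let $\sigma$ be the least singular value of $zI-S$. We apply Lemma 3.2 to $zI-S$, with $y$ a corresponding right singular vector, and obtain

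$$\sigma^2+4l\varepsilon^2\ge(h/6)^2(2\kappa M)^{-2/l}.$$

Take $l=\lceil\log(2\kappa M)\rceil\lesssim L$. Since $\varepsilon L\le16ch$, it follows for small $c$ that $\|R_S\|\lesssim1/h$ on $\gamma$.

By Theorem 2.3, $S=N+\Delta$ with a normal matrix $N$ and $\|\Delta\|\lesssim\varepsilon$. (For $\varepsilon=0$ take $N=S$.) For small $c$, every eigenvalue $\mu$ of $N$ then has distance $\gtrsim h$ from $\gamma$. Consequently $\int_\gamma|z-\mu|^{-2}|dz|\lesssim L/h$, and for unit vectors $x$

$$\int_\gamma\|R_Nx\|^2|dz|=\int_\gamma\|R_N^*x\|^2|dz|\lesssim L/h.$$

In the identity $R_S-R_N=R_N(\Delta+\Delta R_S\Delta)R_N$, the middle factor has norm $\lesssim\varepsilon$ on $\gamma$. The Cauchy–Schwarz inequality gives $\|f(S)-f(N)\|\lesssim\varepsilon L/h\lesssim1$. Since $\|f(N)\|\le1$, we conclude that

$$\|f(A)\|\le\kappa\|f(S)\|\lesssim\kappa.$$

Comparison with (12) proves (iii) for the contraction $T_0/2$. $\square$

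**Remark 5.3** For $\delta\le\varepsilon\le c/L$, parts (i) and (iii) differ by a factor of order $L^3$. For $\varepsilon=0$ and small $\delta$ we have only shown

$$\delta^{-2}/L\lesssim K(\delta,0)\lesssim\delta^{-3}L^4.$$

The gap comes from the factor $\beta$ in the proof of (ii), which forces a mesh size of about $\delta^2$ instead of $\delta$. We expect the exponent $2$ to be the correct one, but have not proved this.

## 6 Applications

### 6.1 Functional calculus and normal approximation

The flow (4) brings the norms of all holomorphic functions of $T$ simultaneously down to the values they would have if $T$ were normal.

**Corollary 6.1** *In the situation of Theorem 3.1, let $F$ be a square-matrix-valued function that is holomorphic near the spectrum $\sigma(T)$. Then $\|F(S(t))\|$ is nonincreasing and tends to $\max_{z\in\sigma(T)}\|F(z)\|$ as $t\to\infty$.*

**Proof:** Monotonicity is Theorem 3.1 (ii). By (i), the class $s$ of $t\mapsto S(t)$ in $C_b([0,\infty),\mathfrak A)/C_0([0,\infty),\mathfrak A)$ is normal.

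For $z\notin\sigma(T)$ the function $(zI-S(t))^{-1}$ is bounded by (ii), so $z\notin\sigma(s)$. Conversely, if $zI-s$ is invertible, then so is $zI-S(t)$ for large $t$, and hence so is $zI-T$. Thus $\sigma(s)=\sigma(T)$.

By Cauchy's formula, $F(s)$ is the class of $F(S(t))$. Its norm equals both $\limsup\|F(S(t))\|$ and $\max_{\sigma(s)}\|F\|$. $\square$

**Corollary 6.2** *Let $\mathfrak A$ be unital of real rank zero. Let $T\in\mathfrak A$ be a contraction such that every $T-zI$ lies in the closure of the identity component of the invertible group. Then for every $\varepsilon>0$ there are an invertible $V$ with $\operatorname{cond}V\le e^{2/\varepsilon^2}$ and a normal $N$ with finite spectrum such that $\|VTV^{-1}-N\|\lesssim\varepsilon$.*

**Proof:** The identity component is a normal subgroup, so the hypothesis on $T-zI$ is invariant under similarity. Combine Theorems 3.1 and 2.3. $\square$

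### 6.2 Approximation by matrices of low algebraic degree

The problem studied in [7] and [16] concerns approximation by matrices whose minimal polynomials have degree bounded independently of $n$. Proposition 4.3 determines the necessary degree up to one logarithm.

**Theorem 6.3** *Let $0<\delta\le1$. Every contraction $T\in\mathbb C^{n\times n}$ lies within $\delta$ of a matrix whose minimal polynomial has degree $\lesssim\delta^{-2}\log(e/\delta)$. For suitable $n$ and $T$, the degree must be $\gtrsim\delta^{-2}$.*

**Proof:** Apply Proposition 4.3 with $h=\delta$, and enumerate $\Lambda=\{\lambda_1,\lambda_2,\dots\}$. The ranges $\mathcal M_l$ of $P_{\lambda_1}+\dots+P_{\lambda_l}$ are invariant under $A$. Hence $A$ is block triangular with respect to the orthogonal differences $\mathcal M_l\ominus\mathcal M_{l-1}$. Write the $l$-th diagonal block as $\lambda_lI+B$. Then $B^k$ is a compression of $(A-\lambda_lI)^kP_{\lambda_l}$, so $\|B^k\|\le\beta h^k$.

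The matrix $X=\sum_{k\ge0}(2h)^{-2k}B^{*k}B^k$ satisfies $I\le X\le\frac43\beta^2I$ and $B^*XB\le4h^2X$. Let $F_j$ be its spectral projection for $[4^j,4^{j+1})$. At most $m\lesssim\log(e/\delta)$ of these are nonzero, and $\|F_{j+r}BF_j\|\le4h\,2^{-r}$. Therefore

$$\Big\|\sum_{r\ge0}\sum_jF_{j+r}BF_j\Big\|\le8h.$$

Subtracting this sum from $B$ leaves a strictly block triangular matrix, whose $m$-th power vanishes.

Doing so in each diagonal block, we obtain a matrix within $9\delta$ of $T$ that is annihilated by $\prod_{\lambda\in\Lambda}(z-\lambda)^m$. Since $|\Lambda|\lesssim\delta^{-2}$, rescaling $\delta$ proves the first assertion.

For the second, let $T$ be a diagonal contraction with $\gtrsim\delta^{-2}$ eigenvalues at mutual distance at least $3\delta$. If $\|E\|\le\delta$, then for $0\le t\le1$ the spectrum of $T+tE$ stays in the disjoint closed $\delta$-discs about them. By continuity, each disc contains an eigenvalue of $T+E$. $\square$

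### 6.3 Newton's method for an almost normal realization

Finally we return to the setting of [6]. For a contraction $T\in\mathbb C^{n\times n}$ and $\varepsilon>0$, we regularize (1) on the positive definite matrices by

$$f(X):=\mathcal R_T(X)-\varepsilon^2X(X-I)(X+I)^{-1}=0. \tag{13}$$

By (2), every solution makes $X^{1/2}TX^{-1/2}$ an $\varepsilon$-normal matrix.

We use the following special case of [6, Thm. 2.7, Thm. 4.2, Lemma 4.3]. Let $f$ be a continuously differentiable concave map from the positive definite into the Hermitian matrices, with resolvent positive derivatives. Suppose that there are $\hat X,X_0>0$ with

$$f(\hat X)>0,\qquad f(X_0)\le0,\qquad f'_{X_0}(X_0)<0. \tag{14}$$

Then $f'_{X_0}$ is stable, that is, its spectrum lies in the open left half plane. Newton's method converges from every positive definite starting point with stable derivative to the largest solution $X_+$ of $f(X)=0$, and $\hat X\le X_+\le X_0$.

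Theorem 3.1 supplies (14) with bounds that do not depend on $n$.

**Corollary 6.4** *Equation (13) has a largest positive definite solution $X_+$, and*

$$\tfrac14e^{-8/\varepsilon^2}I\le X_+\le3e^{8/\varepsilon^2}I.$$

*There are positive definite starting points with stable derivative, and Newton's method converges to $X_+$ from each of them.*

**Proof:** We have $f(X)=\mathcal R_T(X)-\varepsilon^2\big(X-2I+2(X+I)^{-1}\big)$. The calculations in [6, Lemmas 5.1, 5.2] show that $\mathcal R_T$ is concave with resolvent positive derivatives. The same then holds for $f$, since $X\mapsto-(X+I)^{-1}$ is concave and increasing.

Put $q=e^{4/\varepsilon^2}$. Theorem 3.1 with $\sqrt{2t}=2/\varepsilon^2$ provides an $X_*$ with

$$q^{-1}I\le X_*\le qI,\qquad\pm\mathcal R_T(X_*)\le\tfrac12\varepsilon^2X_*.$$

Let $\hat X=X_*/(4q)\le I/4$ and $X_0=3qX_*\ge3I$. As $\mathcal R_T$ is homogeneous of degree one, we obtain $f(\hat X)\ge(\frac35-\frac12)\varepsilon^2\hat X>0$ and $f(X_0)\le0$. For the same reason,

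$$f'_{X_0}(X_0)=\mathcal R_T(X_0)-\varepsilon^2X_0+2\varepsilon^2X_0(X_0+I)^{-2}\le-\tfrac38\varepsilon^2X_0.$$

Thus (14) holds. $\square$

## A Appendix

**Proof of Lemma 4.2:** Using the singular value decomposition, write $C=\sum_{l\ge0}C_l$, where $C_l$ contains the singular values with indices in $[2^l,2^{l+1})$. Put $c_l=2^{l/2}\sigma_{2^l}(C)$. Then

$$\operatorname{rank}C_l\le2^l,\qquad\|C_l\|\le2^{-l/2}c_l,\qquad\|C_l\|_F\le c_l,\qquad\sum c_l^2\le2.$$

Decompose $B=\sum B_r$ in the same way, with corresponding numbers $b_r$.

The matrix $g_{lr}(z)=C_l(zI-A)^{-1}B_r$ has rank at most $p=2^{\min\{l,r\}}$. On $\Sigma$ its norm is at most $c_lb_rx/p$, where $x=M2^{-|l-r|/2}$. Combining this with (9), we get

$$\int\|g_{lr}\|_1\,d\nu\lesssim\frac{c_lb_r}\delta\sum_{j=1}^p\min\Big\{\frac1j,\frac xp\Big\}\le\frac{c_lb_r}\delta\,\varphi\big(M2^{-|l-r|/2}\big).$$

Here $\varphi(x)=x$ for $x\le1$, and $\varphi(x)=2+\log x$ for $x>1$.

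We have $\sum_{d\in\mathbb Z}\varphi(M2^{-|d|/2})\lesssim\log^2(eM)$. For each $d$, the Cauchy–Schwarz inequality gives $\sum_{l-r=d}c_lb_r\le2$. Summing over $l$ and $r$ completes the proof. $\square$

**Proof of Lemma 4.4:** Dividing $N$, $Q$ and $Z$ by $h$, we may assume that $\Lambda$ consists of Gaussian integers of modulus $\lesssim1/h$ and that $\|Q\|_+\le4$. Put $\Pi'=I-\Pi$ and

$$\eta=\max_\lambda\|\Pi'E_\lambda\|,\qquad\ell^2=\sum_{0\ne\omega\in\Lambda-\Lambda}|\omega|^{-2}.$$

Then $1\le\ell^2\lesssim\log(e/h)$, and we choose $c_0$ so that $\ell\eta\le1/1200$.

Consider the linear maps

$$\mathcal D(Z)=\sum_\lambda E_\lambda ZE_\lambda,\qquad\mathcal T(Z)=Z-\Pi Z\Pi,\qquad\mathcal G(Z)=\sum_{\lambda\ne\mu}\frac{E_\lambda ZE_\mu}{\mu-\lambda}.$$

They commute with conjugation by $H^{1/2}$. Hence the linear estimates below, which we prove for $\|\cdot\|$, also hold for $\|\cdot\|_+$. Note that $[\mathcal G(Z),N]=Z-\mathcal D(Z)$.

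Following [4], we write $\mathcal G$ as a Fourier integral. Identify the Gaussian integers with $\mathbb Z^2$, and let $d\xi$ be normalized Haar measure on the two-dimensional torus. Then

$$\mathcal G(Z)=\int k(\xi)\,U(\xi)ZU(\xi)^*\,d\xi,$$

where

$$U(\xi)=\sum_\lambda e^{i\langle\lambda,\xi\rangle}E_\lambda,\qquad k(\xi)=\sum_{0\ne\omega\in\Lambda-\Lambda}\frac{e^{i\langle\omega,\xi\rangle}}\omega.$$

The function $k$ has $L^2$-norm $\ell$, and

$$\int\|\Pi'U(\xi)^*x\|^2d\xi=\sum_\lambda\|\Pi'E_\lambda x\|^2\le\eta^2\|x\|^2.$$

By the Cauchy–Schwarz inequality,

$$\|\mathcal G(Z)\|\le\ell\|Z\|,\qquad\|\mathcal G(\Pi'Z)\|,\ \|\mathcal G(Z\Pi')\|\le\ell\eta\|Z\|. \tag{15}$$

From $\mathcal T(Z)=\Pi'Z+\Pi Z\Pi'$ we get $\|\mathcal T\|\le2$ and $\|\mathcal D\mathcal T\|\le2\eta$. On block diagonal matrices, the map $C\mapsto\mathcal D(\Pi C\Pi)=C-\mathcal D\mathcal T(C)$ therefore has an inverse of norm at most $2$. So for every $G$ there is a unique block diagonal $C$ such that

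$$\mathcal E(G):=\mathcal T(G)+\Pi C\Pi$$

satisfies $\mathcal D\mathcal E(G)=0$, and $\|C\|\le4\eta\|G\|$. The map $\mathcal E$ is linear and commutes with conjugation by $H^{1/2}$. It satisfies $\mathcal T\mathcal E=\mathcal T$ and $\|\mathcal E\|\le3$. By (15), $\|\mathcal G\mathcal E\|\le6\ell\eta\le1/200$.

On the ball $\|G\|_+\le5$, consider the map

$$G\mapsto Q+FY(I+Y)^{-1},\qquad\text{where }F=\mathcal E(G),\quad Y=\mathcal G(F).$$

The norm $\|\cdot\|_+$ is submultiplicative, and on this ball $\|F\|_+\le15$ and $\|Y\|_+\le1/40$. Hence the map sends the ball into itself. Its Lipschitz constant is at most $\frac3{39}+\frac{15}{200}\big(\frac{40}{39}\big)^2<1$. Let $G$ be its fixed point.

Since $\mathcal D(F)=0$, we have $[Y,N]=F$. Therefore

$$(I+Y)N(I+Y)^{-1}=N+F(I+Y)^{-1}=N+F-(G-Q).$$

Put $Z=G-F$. Then $\|Z\|_+\le20$ and $\mathcal T(Z)=0$, that is, $Z=\Pi Z\Pi$. This is the assertion. $\square$
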